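# Necessary and sufficient conditions for the consistency of the total least squares estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total least squares estimator is studied in a functional errors-in-variables linear model with an arbitrary design and a possibly singular error covariance matrix. For independent errors with uniformly integrable squares, necessary and sufficient conditions are found for both consistency and strong consistency. For identically distributed errors with a finite fourth moment, they reduce to explicit conditions on the design. The sufficient conditions of Shklyar (Theory Probab. Math. Statist. **83** (2011), 175–190) are weakened, and the rank assumption of that paper is removed.

*2020 Mathematics Subject Classification.* Primary 62J05, 62H12; Secondary 62F12, 60F15.

*Key words and phrases.* Errors in variables, total least squares, strong consistency, law of large numbers.

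## 1. Introduction

Suppose that the rows $a_i$ and $b_i$, $i=1,\dots,m$, are observed, where

$$
b_i=a_i^0X_0+\tilde b_i,\qquad a_i=a_i^0+\tilde a_i. \tag{1}
$$

The design points $a_i^0\in\mathbb R^{1\times n}$ are nonrandom and unknown, $\tilde a_i$ and $\tilde b_i$ are random errors, and $X_0\in\mathbb R^{n\times d}$ is the parameter of interest. Let $A_0$ be the matrix with rows $a_i^0$, and put $\lambda_m=\lambda_{\min}(A_0^\top A_0)$.

The standard estimator of $X_0$ is the total least squares (TLS) estimator. Its consistency was proved under various assumptions by Gleser [8], Gallo [7], Kukush and Van Huffel [10], and Shklyar [16, 17]. Related models are treated in [1, 5]. These papers give sufficient conditions. For model (1), the weakest ones known to us are those of [16, 17].

We give a criterion. For errors with uniformly integrable squares, the TLS estimator is consistent if and only if

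$$
\lambda_m\to\infty\quad\text{and}\quad\kappa_mD_m\to0
$$

in probability. It is strongly consistent if and only if the same holds almost surely. Here $D_m$ is the traceless part of the Gram matrix of the standardized errors, $\kappa_m=\|(A_0^\top A_0)^{-1}\Sigma_{aa}^{1/2}\|$, and $\Sigma_{aa}$ is the covariance matrix of $\tilde a_i$. Besides necessity, we obtain three improvements on [16, 17].

* For identically distributed errors with a finite fourth moment, strong consistency holds as soon as $\lambda_m/\sqrt{m\log\log m}\to\infty$, and a series test gives the exact boundary. The earlier condition was $\sum\lambda_m^{-2}<\infty$.
* If some regressors are free of error, $\lambda_m$ may diverge arbitrarily slowly. All the theorems of [16, 17] require at least $\lambda_m/\sqrt m\to\infty$.
* The rank condition (G.3) below is not needed. This answers the question raised in the concluding remarks of [16].

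Section 2 introduces the model and the estimator, and Section 3 reviews earlier results. The main theorems are stated and proved in Section 4. The lemmas used there are proved in Section 5.

## 2. The model and the estimator

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the pseudoinverse. The orthogonal projector onto a subspace $U$, or onto the column space of a matrix $U$, is $P_U$.

### 2.1. Model

Put $\tilde c_i=[\tilde a_i\ \tilde b_i]$. The following conditions are always assumed.

**(G.1)** The vectors $\tilde c_i$, $i\ge1$, are independent.

**(G.2)** Each $\tilde c_i$ has mean zero and covariance matrix $\Sigma\neq0$.

We also assume that $G=A_0^\top A_0$ is nonsingular for $m\ge m_0$, since otherwise $X_0$ is not identifiable. Only such $m$ are considered, and the index $m$ is often omitted.

Put $X^0_{\rm ext}=\binom{X_0}{-I_d}$ and $q=\operatorname{rank}\Sigma$. The next three conditions are imposed only where stated. The first appears only in the earlier results.

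**(G.3)** $\operatorname{rank}(\Sigma X^0_{\rm ext})=d$.

**(UI)** The variables $\|\tilde c_i\|^2$, $i\ge1$, are uniformly integrable.

**(NT)** $q\ge2$ and $\Sigma_{aa}\ne0$.

Condition (UI) holds if the errors are identically distributed or have bounded moments of some order above two. The nontriviality condition (NT) holds whenever $q>d$, in particular for nonsingular $\Sigma$.

Write $\Sigma=L^\top L$, where $L=[L_a\ L_b]$ is a $q\times(n+d)$ matrix of rank $q$ and $L_a$ has $n$ columns. The rows $z_i=\tilde c_iL^+$ have covariance matrix $I_q$, and $\tilde c_i=z_iL$ outside a null set, which we discard. Let $Z$ have rows $z_i$, and let $C$ have rows $[a_i\ b_i]$. Then

$$
C=A_0J+ZL,\qquad J=[I_n\ X_0]. \tag{2}
$$

### 2.2. Total least squares estimator

As in [16, 17], one minimizes $\|\Delta(\Sigma^{1/2})^+\|_F$ subject to $\Delta(I-P_\Sigma)=0$ and $\operatorname{rank}(C-\Delta)\le n$. The substitution $\Delta=HL$ turns this into

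$$
\|H\|_F\to\min,\qquad H\in\mathbb R^{m\times q},\quad\operatorname{rank}(C-HL)\le n. \tag{3}
$$

The feasible set is closed and contains $Z$, so a solution exists. A *TLS estimate* is a matrix $\widehat X$ such that

$$
(C-HL)\widehat X_{\rm ext}=0,\qquad\widehat X_{\rm ext}=\binom{\widehat X}{-I_d}, \tag{4}
$$

for some solution $H$ of (3). The TLS estimator is any measurable choice of an estimate, with the value $\infty$ if there is none.

Fix the design and the errors. The estimator is *consistent* if $\widehat X\to X_0$ in probability for every $X_0\in\mathbb R^{n\times d}$. It is *strongly consistent* if the convergence is almost sure for every $X_0$.

### 2.3. Notation

The design enters the results through

$$
\lambda_m=\lambda_{\min}(G),\qquad\kappa_m=\|G^{-1}\Sigma_{aa}^{1/2}\|=\|G^{-1}L_a^\top\|\le\|L\|/\lambda_m. \tag{5}
$$

If $\Sigma_{aa}$ is nonsingular, then $\kappa_m\asymp1/\lambda_m$. In general $\kappa_m$ can be much smaller, and it need not be monotone.

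The errors enter through

$$
D_m=\sum_{i=1}^mY_i,\qquad Y_i=z_i^\top z_i-\frac{\|z_i\|^2}{q}I_q. \tag{6}
$$

The matrices $Y_i$ are independent, centered and traceless, and $\|Y_i\|_F=\sqrt{1-1/q}\,\|z_i\|^2$. If (NT) fails, then $\kappa_mD_m=0$. If it holds, then $\kappa_m>0$.

The proofs also use

$$
T_m=G^{-1}A_0^\top Z,\qquad\rho_m=\|P_{A_0}Z\|=\|G^{-1/2}A_0^\top Z\|.
$$

Taking expectations of the squared Frobenius norms gives

$$
\mathsf E\|T_m\|^2\le nq/\lambda_m,\qquad\mathsf E\rho_m^2\le nq. \tag{7}
$$

## 3. Known results on consistency

**Theorem 3.1** (Shklyar [16, Theorems 4.1–4.3], [17, Theorems 3.5–3.7]). *Assume* (G.1)–(G.3) *and $\sup_i\mathsf E\|\tilde c_i\|^{2r}<\infty$.*

(a) *If $1\le r\le2$ and $m^{-1/r}\lambda_m\to\infty$, then $\widehat X\to X_0$ in probability.*

(b) *If $r\ge2$ and $\sum_m(\sqrt m/\lambda_m)^r<\infty$, then $\widehat X\to X_0$ almost surely.*

(c) *If $1\le r\le2$ and $\sum_m\lambda_m^{-r}<\infty$, then $\widehat X\to X_0$ almost surely.*

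Since $\lambda_m$ is nondecreasing, the condition in (b) implies $\lambda_m^{-2}=O(m^{-1-2/r})$. So (b) is contained in the case $r=2$ of (c). The theorems of [7, 10] require in addition a bound on the growth of $\lambda_{\max}(G)$.

We shall use the following theorem on ordinary least squares, stated in our notation.

**Theorem 3.2** (Lai, Robbins and Wei [11]). *Let the design be nonrandom, and let the $z_i$ be independent and centered with bounded second moments. If $\lambda_m\to\infty$, then $T_m\to0$ almost surely.*

Liu and Chen [12] found a consistency criterion for the ordinary least squares estimator in the simple errors-in-variables model. The scale $\sqrt m$ for the signal is also known from regression with many weak instruments [4] and from minimax bounds for singular subspaces [3].

## 4. Main results

**Theorem 4.1.** *Assume* (G.1), (G.2) *and* (UI). *The TLS estimator is consistent if and only if*

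$$
\lambda_m\to\infty\quad\text{and}\quad\kappa_mD_m\to0\ \text{ in probability}. \tag{8}
$$

*It is strongly consistent if and only if*

$$
\lambda_m\to\infty\quad\text{and}\quad\kappa_mD_m\to0\ \text{ almost surely}. \tag{9}
$$

*Suppose moreover that $q>d$. If* (8) *fails, then the matrices $X_0$ for which $\widehat X\to X_0$ in probability lie in the zero set of a nonzero polynomial, and hence form a Lebesgue null set. If* (9) *fails, the same is true for almost sure convergence.*

Sufficiency holds without uniform integrability, in the following form.

**Theorem 4.2.** *Assume* (G.1) *and* (G.2). *Then* (8) *implies consistency. If* (9) *holds and $\sum_m\kappa_m^k<\infty$ for some $k>0$, then the estimator is strongly consistent.*

With four moments the criteria involve only the design and $\Sigma_{aa}$. Put

$$
\bar\kappa_k=\max_{2^k\le m<2^{k+1}}\kappa_m,\qquad\omega_k=2^k\bar\kappa_k^2.
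$$

**Theorem 4.3.** *Assume* (G.1), (G.2) *and* (NT).

(a) *Let $\sup_i\mathsf E\|\tilde c_i\|^4<\infty$. The estimator is consistent if and only if*

$$
r_m:=\lambda_m^{-1/2}+\sqrt m\,\kappa_m\to0.
$$

*In that case $\|\widehat X-X_0\|=O_{\mathsf P}(r_m)$ for every $X_0$, and any nonrandom rate $r_m'$ with this property satisfies $r_m=O(r_m')$.*

(b) *Let $\mathsf P(\|\tilde c_i\|>t)\le\mathsf P(\zeta>t)$ for all $i$ and $t>0$, where $\mathsf E\zeta^4<\infty$. The estimator is strongly consistent if and only if $\lambda_m\to\infty$ and*

$$
\sum_k\exp(-\varepsilon/\omega_k)<\infty\quad\text{for every }\varepsilon>0. \tag{10}
$$

The series (10) has the form of Prokhorov's test for the strong law [15]. The condition holds if $\kappa_m\sqrt{m\log\log m}\to0$, and it fails if this sequence is bounded away from zero.

**Corollary 4.4.** *Assume* (G.1), (G.2), *$\lambda_m\to\infty$, and $\sup_i\mathsf E\|\tilde c_i\|^{2r}<\infty$ for some $r\in[1,2]$.*

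(a) *If $m^{1/r}\kappa_m\to0$, the estimator is consistent.*

(b) *If $\sum_m\sup_{l\ge m}\kappa_l^r<\infty$, it is strongly consistent.*

(c) *If the errors are identically distributed, $r<2$, and $\kappa_m=O(m^{-1/r})$, it is strongly consistent.*

By (5), parts (a) and (b) contain all of Theorem 3.1, without (G.3).

**Example 1** (regression with an intercept). Let $d=1$, $a_i^0=(1,\xi_i)$ and $\Sigma=\operatorname{diag}(0,1,1)$, and let the fourth moments be bounded. Write $\bar\xi_m$ for the mean of $\xi_1,\dots,\xi_m$, and put $v_m=\sum_{i\le m}(\xi_i-\bar\xi_m)^2$. Then

$$
\kappa_m=(1+\bar\xi_m^2)^{1/2}/v_m,\qquad\operatorname{tr}G^{-1}=1/m+(1+\bar\xi_m^2)/v_m.
$$

So the estimator is consistent exactly when $\bar\xi_m^2+\sqrt m\,(1+|\bar\xi_m|)=o(v_m)$.

**Example 2** (a weak error-free regressor). Keep the same $\Sigma$ and let $a_i^0=(w_i,(-1)^i)$, where $w_i\downarrow0$ and $\sum w_i^2=\infty$. The off-diagonal entry of $G$ is bounded, so $\lambda_m\sim\sum_{i\le m}w_i^2$ and $\kappa_m\sim1/m$. For identically distributed errors, finite variance gives strong consistency, however slowly $\lambda_m$ grows.

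*Proof of Theorem 4.2.* If (NT) fails, then $\operatorname{rank}(LX^0_{\rm ext})\in\{0,q\}$ for every $X_0$. By Lemma 5.2 it is then enough that $T_m\to0$, which follows from Theorem 3.2.

Let (NT) hold. By the same lemma it is enough that

$$
\|T_m\|+\kappa_m\|D_m\|+\kappa_m\rho_m^2\to0
$$

in the appropriate sense. Under (8), convergence in probability follows from (5) and (7). Under (9), the first term tends to zero almost surely by Theorem 3.2, the second by assumption, and the third by Lemmas 5.6 and 5.7. □

*Proof of Theorem 4.1.* By Lemma 5.5 there is $c>0$ such that, for all $m$,

$$
\mathsf P(\|T_m\|\ge c\lambda_m^{-1/2})\ge c,\qquad\mathsf P(\|D_m\|\ge c\sqrt m)\ge c, \tag{11}
$$

where the second inequality requires $q\ge2$.

*1. Sufficiency.* If (NT) fails, the preceding proof uses only $\lambda_m\to\infty$. If (NT) holds, then (8) and (11) give $\sqrt m\,\kappa_m\to0$. Hence $\sum\kappa_m^3<\infty$, and Theorem 4.2 applies.

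*2. Necessity when* (NT) *fails.* Here $q=1$ or $L_a=0$, so we can choose $X_0$ with $\operatorname{rank}(LX^0_{\rm ext})=q$. Lemma 5.2 gives $\widehat X-X_0=-T_mL\widehat X_{\rm ext}$. If $\widehat X\to X_0$ in probability, then $L\widehat X_{\rm ext}$ converges to a matrix of full row rank, and so $T_m\to0$ in probability. By (11), $\lambda_m\to\infty$. Since $\kappa_mD_m=0$, both (8) and (9) hold.

*3. Necessity of* (8) *under* (NT). Call a set $\mathcal S\subset\mathbb R^{n\times d}$ *large* if it is the whole space, or if $q>d$ and no nonzero polynomial vanishes on $\mathcal S$. Suppose that $\widehat X\to X_0$ in probability for all $X_0$ in a large set. Deriving (8) from this proves both necessity and the statement on the exceptional set.

Choose $X_1,\dots,X_p\in\mathcal S$ by Lemma 5.3. Let $e_m$ be the largest of the errors $\|\widehat X-X_0\|$ for these $p$ values of $X_0$. Then $e_m\to0$ in probability.

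By (UI) and the weak law of large numbers, $Z^\top Z/m\to I_q$ in probability. By (7), $Z^\top(I-P_{A_0})Z/m$ has the same limit. Hence $[A_0\ Z]$ has full column rank with probability tending to one. These events increase with $m$, so almost surely they occur for all large $m$.

By Lemma 5.4 there are constants $\delta,K>0$ such that

$$
\|T_m\|+\kappa_m\|D_m\|\le K(e_m+\kappa_m\rho_m^2) \tag{12}
$$

whenever this rank is full and $e_m\le\delta$.

Fix $\varepsilon\in(0,\delta)$. With probability tending to one, the rank is full, $e_m\le\varepsilon$, and $K\rho_m^2\le c\sqrt m/2$. By (11), for large $m$ this event meets $\{\|D_m\|\ge c\sqrt m\}$. At a common point, (12) gives $c\sqrt m\,\kappa_m\le2K\varepsilon$. Thus $\sqrt m\,\kappa_m\to0$.

The right side of (12) therefore tends to zero in probability. So do $\kappa_mD_m$ and $T_m$, and (11) gives $\lambda_m\to\infty$.

*4. Necessity of* (9) *under* (NT). Suppose that the convergence on $\mathcal S$ is almost sure. Then (8) holds, $e_m\to0$ almost surely, and (12) holds almost surely for large $m$. Put $m_j=\max\{m:\kappa_m\ge2^{-j}\}$ for large $j$. Since $0<\kappa_m\to0$, these indices are finite and tend to infinity. By (12), almost surely for large $j$,

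$$
2^{-j}\|D_{m_j}\|\le K(e_{m_j}+2^{-j}\rho_{m_j}^2).
$$

By (7), $\sum_j2^{-j}\rho_{m_j}^2$ has finite expectation. Hence $2^{-j}D_{m_j}\to0$ almost surely, and Lemma 5.6 gives (9). □

*Proof of Theorem 4.3.* Condition (UI) holds in both parts.

(a) We have $\mathsf E\|D_m\|_F^2=O(m)$. Together with (11), this shows that (8) is equivalent to $r_m\to0$. The rate follows from Lemma 5.2 and (7).

If $r_m'$ is a rate valid for every $X_0$, then (12) gives $\|T_m\|+\kappa_m\|D_m\|=O_{\mathsf P}(r_m'+\kappa_m)$. By (11), $r_m=O(r_m'+\kappa_m)$. As $\kappa_m=o(r_m)$, we get $r_m=O(r_m')$.

(b) Each side of the asserted equivalence implies $\lambda_m\to\infty$ and $\omega_k\to0$. We may therefore assume these relations, and with them (8).

Let $Y_i^s=Y_i-Y_i'$, where $(Y_i')$ is an independent copy of $(Y_i)$. Put

$$
\bar Y_i=Y_i^s\,\mathbf 1\{\|Y_i^s\|_F\le\sqrt i\},\qquad S_m=\sum_{i\le m}\bar Y_i.
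$$

For a suitable constant multiple $\chi$ of $\zeta^2$, we have $\mathsf P(\|Y_i^s\|_F>t)\le2\mathsf P(\chi>t)$ and $\mathsf E\chi^2<\infty$. Hence $\sum_i\mathsf P(\bar Y_i\ne Y_i^s)<\infty$. By Theorem 4.1 and Lemma 5.6, strong consistency is equivalent to

$$
\kappa_m\max_{l\le m}\|S_l\|_F\to0\quad\text{almost surely}. \tag{13}
$$

The moments $\mathsf E\|\bar Y_i\|_F^2$ are bounded. They are at least 1 for large $i$, by uniform integrability and the inequality $\mathsf E\|Y_i^s\|_F\ge\mathsf E\|Y_i\|_F=\sqrt{q(q-1)}\ge\sqrt2$. Also,

$$
\sum_i\frac{\mathsf E\|\bar Y_i\|_F^3}{i^{3/2}}
\le\sum_i\frac6{i^{3/2}}\int_0^{\sqrt i}t^2\,\mathsf P(\chi>t)\,dt
\le\text{const}\cdot\mathsf E\chi^2.
$$

Since $\bar\kappa_k=o(2^{-k/2})$, it follows that the numbers

$$
\beta_k=\bar\kappa_k^3\sum_{i\le2^{k+1}}\mathsf E\|\bar Y_i\|_F^3
$$

are summable. Below, $c_1,c_2,c_3$ are positive constants independent of $k$ and $\varepsilon$.

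Assume (10). Lévy's inequality, Lemma 5.8 and the Gaussian tail bound give

$$
\mathsf P\Big(\bar\kappa_k\max_{l\le2^{k+1}}\|S_l\|_F>2\varepsilon\Big)
\le c_1\exp(-c_2\varepsilon^2/\omega_k)+c_1\varepsilon^{-3}\beta_k.
$$

The right side is summable, so (13) holds.

Conversely, (13) implies $\bar\kappa_k(S_{2^k}-S_{2^{k-1}})\to0$ almost surely. These increments are independent, so by the Borel–Cantelli lemma

$$
\sum_k\mathsf P(\bar\kappa_k\|S_{2^k}-S_{2^{k-1}}\|_F>\varepsilon)<\infty.
$$

Let $\Gamma_k$ be a centered Gaussian matrix with the covariance of $S_{2^k}-S_{2^{k-1}}$. By Lemma 5.8, $\sum_k\mathsf P(\bar\kappa_k\|\Gamma_k\|_F>2\varepsilon)<\infty$. For large $k$, some entry of $\Gamma_k$ has variance at least $2^{k-1}/q^2$. A standard normal variable exceeds $x\ge0$ with probability at least $c_3e^{-x^2}$. Hence $\sum_k\exp(-8q^2\varepsilon^2/\omega_k)<\infty$ for every $\varepsilon>0$, which is (10). □

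*Proof of Corollary 4.4.* We may assume (NT), since otherwise $\lambda_m\to\infty$ suffices. We check the conditions of Theorem 4.2, applying scalar results to the entries of $D_m$.

In (a), the von Bahr–Esseen inequality [2] gives $\mathsf E\|D_m\|^r=O(m)$.

In (b), put $\kappa_i^*=\sup_{l\ge i}\kappa_l$. Then $\kappa_i^*\downarrow0$ and $\sum_i\mathsf E\|\kappa_i^*Y_i\|^r<\infty$. Hence $\sum_i\kappa_i^*Y_i$ converges almost surely [14, Chapter IX], and $\kappa_m^*D_m\to0$ by Kronecker's lemma. Take $k=r$.

In (c), the Marcinkiewicz–Zygmund strong law gives $m^{-1/r}D_m\to0$ almost surely. Take $k=2$. □

**Remark 4.5.** Suppose that $q\ge2$ and $\Sigma_{aa}$ is nonsingular. By Theorem 4.1 and Lemma 5.6, strong consistency under (UI) forces $\|z_m\|^2/\lambda_m\to0$ almost surely. This has two consequences.

First, for identically distributed errors and $\lambda_m\asymp m^{1/r}$ with $1\le r<2$, the moment condition of Corollary 4.4(c) is also necessary, by the Borel–Cantelli lemma.

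Second, bounded fourth moments cannot replace the domination assumption in Theorem 4.3(b). Let $\lambda_m\sim\sqrt{m\log m}$, so that (10) holds. Let $z_i$ be a vector of independent random signs times an independent scalar $R_i$. For $\lambda_i>1$, take $R_i^2=\lambda_i$ with probability $\lambda_i^{-2}$ and $R_i^2=\lambda_i/(\lambda_i+1)$ otherwise. For the remaining $i$, take $R_i=1$. Then $\mathsf ER_i^2=1$ and $\mathsf ER_i^4\le2$, but almost surely $\|z_i\|^2=q\lambda_i$ infinitely often.

## 5. Auxiliary results

### 5.1. An identity and an upper bound for the estimation error

Sections 5.1 and 5.2 are deterministic, and $m$ is fixed. Put

$$
F=G^{-1}L_a^\top,\qquad W_0=LX^0_{\rm ext},\qquad s=\operatorname{rank}W_0,\qquad\Pi_0=I_q-P_{W_0},\qquad h=\sqrt{2\|D\|}+2\rho.
$$

The columns of $X^0_{\rm ext}$ span $\ker J$. Hence $V_*=\ker J\cap\ker L$ has dimension $d-s$. By (2) and the injectivity of $A_0$, for every $H$,

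$$
\ker(C-HL)\cap\ker L=V_*. \tag{14}
$$

**Lemma 5.1.** *Let $H$ solve* (3), *and let $V$ be a $d$-dimensional subspace with $V_*\subset V\subset\ker(C-HL)$. Then $U=LV$ has dimension $s$, and*

$$
\|A_0Jv\|\le h\|Lv\|,\qquad v\in V. \tag{15}
$$

*If $\theta:=\|\Pi_0P_U\|\le1/2$, there is a matrix $\Pi$ with $\|\Pi-\Pi_0\|\le2\theta$ such that*

$$
Jv+TLv+F\Pi\,(DLv+Z^\top A_0Jv)=0,\qquad v\in V. \tag{16}
$$

*Proof.* By (14), $\dim U=s$. If $s=0$, then $V=V_*$ and the claims are trivial. Let $s\ge1$.

*Step 1.* We eliminate the error-free directions, following the idea of [9]. Let $R$ be the orthogonal projector onto $\ker L$, and put

$$
\Psi=(I-R(CR)^+C)L^+,\qquad Q=\Psi^\top C^\top C\Psi.
$$

Then $L\Psi=I_q$, and the columns of $C\Psi$ are orthogonal to $C(\ker L)$. Since $v-\Psi Lv\in\ker L$, every $v\in\mathbb R^{n+d}$ satisfies

$$
\|Cv\|^2=(Lv)^\top QLv+\|Cv-C\Psi Lv\|^2. \tag{17}
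$$

Let $U'\subset\mathbb R^q$ be any $s$-dimensional subspace. The matrix $H'=C\Psi P_{U'}$ is feasible in (3), because $C-H'L$ vanishes on the $d$-dimensional space $V_*\oplus\Psi U'$. Choose $v_1,\dots,v_s\in V$ such that the vectors $Lv_k$ form an orthonormal basis of $U$. As $HLv_k=Cv_k$,

$$
\operatorname{tr}(P_UQ)\le\sum_k\|Cv_k\|^2\le\|H\|_F^2\le\|H'\|_F^2=\operatorname{tr}(P_{U'}Q).
$$

Thus $U$ minimizes the trace. By Ky Fan's principle, it is spanned by eigenvectors of $Q$ belonging to its $s$ smallest eigenvalues.

Taking $U'=U$ and using (17), we get $Cv_k=C\Psi Lv_k$. Hence $Cv=C\Psi Lv$ on $V$. The orthogonality property of $C\Psi$ then gives

$$
C^\top Cv=L^\top QLv,\qquad QLv\in U,\qquad v\in V. \tag{18}
$$

*Step 2.* Write $Z^\top Z=\tau I_q+D$. For $v\in\ker J$ we have $Cv=ZLv$. By (17), $w^\top Qw\le(\tau+\|D\|)\|w\|^2$ on the $s$-dimensional space $L(\ker J)$. So the $s$ smallest eigenvalues of $Q$ are at most $\tau+\|D\|$. For $v\in V$ it follows that

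$$
\begin{aligned}
(\tau+\|D\|)\|Lv\|^2\ge\|Cv\|^2
&=\|A_0Jv+P_{A_0}ZLv\|^2+\|(I-P_{A_0})ZLv\|^2\\
&\ge\|A_0Jv+P_{A_0}ZLv\|^2+(\tau-\|D\|-\rho^2)\|Lv\|^2.
\end{aligned}
$$

Therefore $\|A_0Jv\|\le(\sqrt{2\|D\|+\rho^2}+\rho)\|Lv\|$, which implies (15).

*Step 3.* Let $U_0$ be the column space of $W_0$. Since $\theta<1$ and $\dim U=\dim U_0$, we have $\mathbb R^q=U\oplus U_0^\perp$. Let $\Pi$ be the projector onto $U_0^\perp$ along $U$.

For $x\in\mathbb R^q$, put $u=x-\Pi x\in U$. Then $(\Pi_0-\Pi)x=\Pi_0u$ and $P_{U_0}u=P_{U_0}x$. Since $\|\Pi_0u\|\le\theta\|u\|$, we obtain $\|\Pi-\Pi_0\|\le\theta/\sqrt{1-\theta^2}\le2\theta$.

For $v\in V$, put $y=Z^\top Cv-QLv$. By (2) and (18),

$$
J^\top A_0^\top Cv+L^\top y=0. \tag{19}
$$

Multiplying by $X^{0\top}_{\rm ext}$ gives $W_0^\top y=0$. Since $\Pi$ annihilates $Lv$ and $QLv$,

$$
y=\Pi y=\Pi(Z^\top A_0Jv+DLv).
$$

The first $n$ rows of (19) read $GJv+A_0^\top ZLv+L_a^\top y=0$. Multiplication by $G^{-1}$ gives (16). □

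**Lemma 5.2.** *Put $\eta=\|T\|+\kappa(\|D\|+\rho^2)$ if $0<s<q$, and $\eta=\|T\|$ if $s\in\{0,q\}$. If $32\|L\|\eta\le1$, then* (4) *has exactly one solution for each solution $H$ of* (3), *and*

$$
\|\widehat X-X_0\|\le12\|W_0\|\,\eta.
$$

*If $s\in\{0,q\}$, every TLS estimate satisfies $\widehat X-X_0=-TL\widehat X_{\rm ext}$, whatever the value of $\eta$.*

*Proof.* Let $v=\binom{v_a}{v_b}\in\ker(C-HL)$, with $v_b\in\mathbb R^d$.

If $s=0$, then $C$ vanishes on $\ker J$, so $H=0$. The equation $Cv=0$ gives $Jv=-TLv$.

If $s\ge1$, then $v$ belongs to some subspace $V$ as in Lemma 5.1. For $s=q$ we have $\Pi_0=0$, so $\theta=0$ and $\Pi=0$. Then (16) again gives $Jv=-TLv$. Since $J\widehat X_{\rm ext}=\widehat X-X_0$, the last assertion follows.

Let $0<s<q$. The identity $Lv=L_aJv-W_0v_b$ and (15) show that, throughout $V$,

$$
\|\Pi_0Lv\|^2\le\|L_aJv\|^2\le\|L_aG^{-1}L_a^\top\|\,\|A_0Jv\|^2\le\|L\|\kappa h^2\|Lv\|^2.
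$$

As $h^2\le8(\|D\|+\rho^2)$, we get $\theta^2\le8\|L\|\eta\le1/4$. So (16) applies, with $\|\Pi\|\le2$. Furthermore,

$$
\|Z^\top A_0Jv\|\le\rho h\|Lv\|\le(\|D\|+3\rho^2)\|Lv\|.
$$

In all cases, therefore,

$$
\|Jv\|\le6\eta\|Lv\|,\qquad v\in\ker(C-HL).
$$

If $v_b=0$, then $\|v\|=\|Jv\|\le\|v\|/2$, so $v=0$. The map $v\mapsto v_b$ is thus injective on $\ker(C-HL)$. This kernel has dimension at least $d$, so the map is bijective and (4) has a unique solution. Finally,

$$
\|\widehat X-X_0\|\le6\eta\|L\widehat X_{\rm ext}\|\le6\eta\|W_0\|+\tfrac12\|\widehat X-X_0\|.\qquad\square
$$

### 5.2. A lower bound for the estimation error

Assume (NT), and put $s_*=\min(d,q-1)$. For $X\in\mathbb R^{n\times d}$, let

$$
W_X=L_aX-L_b,\qquad\Phi_X(T,F,D)=TW_X+F(I-P_{W_X})DW_X.
$$

In view of (16), $-\Phi_{X_0}$ is the leading term of $\widehat X-X_0$. Its two summands may vanish or cancel at a particular $X_0$. The next lemma shows that they cannot do so at all points of a suitable finite set. Large sets were defined in Step 3 of the proof of Theorem 4.1.

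**Lemma 5.3.** *Every large set $\mathcal S$ contains points $X_1,\dots,X_p$ with $\operatorname{rank}W_{X_j}=s_*$ such that, for some $c_0>0$,*

$$
\max_j\|\Phi_{X_j}(T,F,D)\|\ge c_0(\|T\|+\|F\|\,\|D\|) \tag{20}
$$

*for all $T,F\in\mathbb R^{n\times q}$ and all symmetric traceless $D\in\mathbb R^{q\times q}$.*

*Proof.* Let $\mathcal X=\{X:\operatorname{rank}W_X=s_*\}$, and let $\mathcal R$ be the column space of $L_a$.

*Step 1. The column spaces of $W_X$, $X\in\mathcal X$, are dense among the $s_*$-dimensional subspaces of $\mathbb R^q$.*

The codimension $k$ of $\mathcal R$ is at most $d$, because $L$ has rank $q$. It is at most $q-1$, because $L_a\ne0$. So $k\le s_*$, and the $s_*$-dimensional subspaces $U$ with $U+\mathcal R=\mathbb R^q$ are dense.

Fix such a $U$, and let $\pi:\mathbb R^q\to\mathbb R^q/\mathcal R$ be the quotient map. Both $\pi L_b$ and $\pi|_U$ are surjective, and

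$$
\dim\ker(\pi L_b)=d-k\ge s_*-k=\dim(U\cap\mathcal R).
$$

Define a linear map $W:\mathbb R^d\to U$ by mapping $\ker(\pi L_b)$ onto $U\cap\mathcal R$ and lifting $-\pi L_b$ to $U$ on a complement. Then $W$ is onto $U$, and $\pi(W+L_b)=0$. Hence $W=W_X$ for some $X$.

*Step 2. If $F\ne0$ and $\Phi_X(T,F,D)=0$ on $\mathcal X$, then $T=0$ and $D=0$.*

By Step 1 and continuity,

$$
TP_U+F(I-P_U)DP_U=0 \tag{21}
$$

for every $s_*$-dimensional $U$. Let $f^\top$ be a nonzero row of $F$, and let $t^\top$ be the corresponding row of $T$. Given a unit vector $x$, take $U=\mathbb Rx\oplus U'$ with $U'$ orthogonal to $x$ and $f$. This is possible because $s_*-1\le q-2$. Then $P_Uf=(f^\top x)x$, and (21) yields

$$
(t+Df)^\top x=(f^\top x)\,x^\top Dx.
$$

Taking $x\perp f$ shows that $t+Df=\gamma f$ for some $\gamma$. Hence $x^\top Dx=\gamma$ on a dense subset of the unit sphere, and $D=\gamma I$. Since $D$ is traceless, $D=0$. Now (21) gives $T=0$.

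*Step 3.* Suppose that $\Phi_X(T,F,D)=0$ on $\mathcal S\cap\mathcal X$. We claim that it vanishes on $\mathcal X$. Only the case $q>d$ needs an argument. There $\mathcal X=\{X:g(X)\ne0\}$, where $g(X)=\det(W_X^\top W_X)$. On $\mathcal X$, the product $g(X)\Phi_X$ coincides with a matrix polynomial $M(X)$. The polynomial $gM$ vanishes on $\mathcal S$, hence identically. This proves the claim.

Each $\Phi_X$ is a linear function of $(T,F\otimes D)$, which lies in a finite-dimensional space. So finitely many points $X_j\in\mathcal S\cap\mathcal X$ give the same common kernel as all of $\mathcal S\cap\mathcal X$. By Step 2, the left side of (20) is positive on the compact set where $\|F\|=1$ and $\|T\|+\|D\|=1$. Let $c_0$ be its minimum there.

For $F\neq0$, inequality (20) follows from linearity in $(T,D)$ and the identity $\Phi_X(T,F,D)=\Phi_X(T,F/\|F\|,\|F\|D)$. For $F=0$ it follows by continuity. □

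**Lemma 5.4.** *Let $X_1,\dots,X_p$ be as in Lemma 5.3. There are $\delta,K>0$, depending only on $L$ and these points, with the following property. Let $[A_0\ Z]$ have full column rank, and let $\widehat X_j$ be a TLS estimate for the data $A_0[I_n\ X_j]+ZL$. If $e=\max_j\|\widehat X_j-X_j\|\le\delta$, then*

$$
\|T\|+\kappa\|D\|\le K(e+\kappa\rho^2).
$$

*Proof.* Take $X_0=X_j$ and $\widehat X=\widehat X_j$, with the corresponding solution $H$ of (3). The matrix $C=[A_0\ Z]\binom JL$ has rank at least $n$. If $C-HL$ had rank less than $n$, then $H$ would have a nonzero row. Replacing that row by zero would preserve feasibility and decrease $\|H\|_F$. Thus $V=\ker(C-HL)$ has dimension $d$ and is spanned by the columns of $\widehat X_{\rm ext}$. It contains $V_*$, so Lemma 5.1 applies.

Put $\Xi=\widehat X-X_0$ and $W=L\widehat X_{\rm ext}=W_0+L_a\Xi$. Both $W$ and $W_0$ have rank $s=s_*$. Let $\sigma$ be the smallest positive singular value of $W_0$. If $\|L\|\delta\le\sigma/4$, then $\|W^+\|\le2/\sigma$, and

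$$
\theta=\|\Pi_0WW^+\|\le2\|L\|e/\sigma\le1/2.
$$

By (15) and (16),

$$
\Xi+TW+F\Pi(DW+Z^\top A_0\Xi)=0,\qquad\|Z^\top A_0\Xi\|\le\rho h\|W\|.
$$

Both $\|W-W_0\|$ and $\|\Pi-\Pi_0\|$ are at most a constant times $e$. Put $\Theta=\|T\|+\kappa\|D\|$. Using (20), we obtain

$$
c_0\Theta\le\max_j\|\Phi_{X_j}(T,F,D)\|\le K_1(e+e\Theta+\kappa\rho h),
$$

where $K_1$ depends only on $L$ and the $X_j$. For every $\varepsilon>0$,

$$
\rho h\le\varepsilon\|D\|+\Big(2+\frac1{2\varepsilon}\Big)\rho^2.
$$

Choose $\varepsilon$ and $\delta$ with $K_1(\varepsilon+\delta)\le c_0/2$, and move the terms containing $\Theta$ to the left side. □

### 5.3. Sums of independent random vectors

A superscript $s$ denotes the difference between a random sequence and an independent copy of it.

**Lemma 5.5.** *Under* (G.1), (G.2) *and* (UI), *inequalities* (11) *hold for some $c>0$, the second one provided that $q\ge2$.*

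*Proof.* Let $\xi_i$ be independent centered vectors in a Euclidean space, with uniformly integrable norms and $\inf_i\mathsf E\|\xi_i\|>0$. We show that, for some $c>0$,

$$
\mathsf P\Big(\Big\|\sum_iw_i\xi_i\Big\|\ge c\Big)\ge c\quad\text{whenever }\sum_iw_i^2=1. \tag{22}
$$

By Jensen's inequality, $\mathsf E\|\xi_i^s\|\ge\mathsf E\|\xi_i\|$. So there are $a,b>0$ such that $\bar\xi_i=\xi_i^s\mathbf 1\{\|\xi_i^s\|\le b\}$ satisfies $\mathsf E\|\bar\xi_i\|\ge a$ for all $i$. For $S=\sum w_i\bar\xi_i$ we have $\mathsf E\|S\|^2\ge a^2$ and $\mathsf E\|S\|^4\le3b^4$. The Paley–Zygmund inequality gives

$$
\mathsf P(\|S\|\ge a/2)\ge3a^4/(16b^4).
$$

The vector $2S$ is the sum of $\sum w_i\xi_i^s$ and $\sum w_i(2\bar\xi_i-\xi_i^s)$, which have the same law. Hence

$$
\mathsf P(\|S\|\ge a/2)\le2\,\mathsf P\Big(\Big\|\sum w_i\xi_i^s\Big\|\ge a/2\Big)\le4\,\mathsf P\Big(\Big\|\sum w_i\xi_i\Big\|\ge a/4\Big).
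$$

This proves (22).

For the second inequality in (11), take $\xi_i=Y_i$ with the Frobenius norm and $w_i=m^{-1/2}$. For the first, note that (UI) and $\mathsf E\|z_i\|^2=q$ imply $\inf_i\mathsf E\|z_i\|>0$. If $u$ is a unit eigenvector of $G$ for $\lambda_m$, then

$$
\sqrt{\lambda_m}\,u^\top T_m=\sum_{i\le m}w_iz_i,\qquad w_i=a_i^0u/\sqrt{\lambda_m},\qquad\sum_{i\le m}w_i^2=1.\qquad\square
$$

The next lemma uses the classical blocking argument for the strong law. For general norming sequences, see Martikainen [13].

**Lemma 5.6.** *Assume* (G.1), (G.2), (NT) *and* (8). *Put $m_j=\max\{m:\kappa_m\ge2^{-j}\}$ for large $j$. The following are equivalent:*

(i) $\kappa_mD_m\to0$ *almost surely;*

(ii) $2^{-j}D_{m_j}\to0$ *almost surely;*

(iii) $\kappa_m\max_{l\le m}\|D_l^s\|\to0$ *almost surely.*

*They imply $\kappa_m\max_{i\le m}\|z_i\|^2\to0$ almost surely.*

*Proof.* Since $2^{-j}\le\kappa_{m_j}$, (i) implies (ii).

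Assume (ii). The independent matrices $2^{-j}(D^s_{m_j}-D^s_{m_{j-1}})$ tend to zero almost surely. Put

$$
M_j=\max_{m_{j-1}\le l\le m_j}\|D_l^s-D^s_{m_{j-1}}\|.
$$

The Borel–Cantelli lemma and Lévy's inequality give $\sum_j\mathsf P(M_j>\varepsilon2^j)<\infty$ for all $\varepsilon>0$. Thus $M_j=o(2^j)$ almost surely. Summing over blocks, we get $\max_{l\le m_j}\|D_l^s\|=o(2^j)$. Since $\kappa_m<2^{1-j}$ for $m_{j-1}<m\le m_j$, (iii) follows.

Next we use the following fact: if $\xi_m\to0$ in probability and $\xi_m^s\to0$ almost surely, then $\xi_m\to0$ almost surely. Indeed, Fubini's theorem provides a nonrandom sequence $x_m$ with $\xi_m-x_m\to0$ almost surely, and convergence in probability forces $x_m\to0$. With $\xi_m=\kappa_mD_m$, this shows that (iii) implies (i).

Finally, put $\kappa_i^*=\sup_{m\ge i}\kappa_m$. Under (iii),

$$
\kappa_i^*\|Y_i^s\|\le2\sup_{m\ge i}\Big(\kappa_m\max_{l\le m}\|D_l^s\|\Big)\to0\quad\text{almost surely}.
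$$

Also $\mathsf E\|\kappa_i^*Y_i\|\to0$. The same fact gives $\kappa_i^*Y_i\to0$ almost surely, and so $\kappa_i^*\|z_i\|^2\to0$ because $q\ge2$. The last assertion follows, since $\kappa_m\le\kappa_i^*$ for $i\le m$ and $\kappa_m\to0$. □

**Lemma 5.7.** *Assume* (G.1) *and* (G.2). *Let $\kappa_m>0$ and $\sum\kappa_m^k<\infty$ for some $k>0$. If $\kappa_m\max_{i\le m}\|z_i\|^2\to0$ almost surely, then $\kappa_m\rho_m^2\to0$ almost surely.*

*Proof.* We use the truncation argument of Fuk and Nagaev [6]. Each entry of $G^{-1/2}A_0^\top Z$ has the form $S=\sum_{i\le m}w_i\xi_i$, where $\sum w_i^2=1$ and $\xi_i$ is a coordinate of $z_i$.

Given $y>0$, define $t$ by $\exp(ty)=1+y^2$. The function $(\exp(tx)-1-tx)/x^2$ is increasing in $x$, so $\exp(tx)\le1+tx+x^2$ for $x\le y$. The variable $\min(w_i\xi_i,y)$ has nonpositive mean and second moment at most $w_i^2$. Therefore

$$
\mathsf E\exp\Big(t\sum_i\min(w_i\xi_i,y)\Big)\le\prod_i(1+w_i^2)\le3.
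$$

Applying Markov's inequality for both signs, we get

$$
\mathsf P\Big(|S|\ge ky,\ \max_{i\le m}\|z_i\|\le y\Big)\le6y^{-2k}.
$$

For $y=\varepsilon\kappa_m^{-1/2}$ these bounds are summable in $m$, and the condition on the maximum holds almost surely for large $m$. There are $nq$ entries, so $\limsup\kappa_m\rho_m^2\le nqk^2\varepsilon^2$ almost surely. Let $\varepsilon\downarrow0$. □

**Lemma 5.8** (Lindeberg's comparison). *Let $S=\sum\xi_i$ be a finite sum of independent centered vectors in a Euclidean space, and let $\Gamma$ be a centered Gaussian vector with the same covariance. For $t>0$,*

$$
\mathsf P(\|S\|>2t)\le\mathsf P(\|\Gamma\|>t)+Kt^{-3}\sum\mathsf E\|\xi_i\|^3,
$$

*where $K$ depends only on the dimension. The same holds with $S$ and $\Gamma$ interchanged.*

*Proof.* Take a smooth function $\varphi$ with $\mathbf 1\{\|x\|>2\}\le\varphi(x)\le\mathbf 1\{\|x\|>1\}$. In $\mathsf E\varphi(S/t)$, replace the summands one at a time by independent centered Gaussian vectors with the same covariances. The Taylor terms of orders up to two have equal expectations. The third absolute moment of the $i$th Gaussian vector is at most a constant times $\mathsf E\|\xi_i\|^3$. Hence $|\mathsf E\varphi(S/t)-\mathsf E\varphi(\Gamma/t)|\le Kt^{-3}\sum\mathsf E\|\xi_i\|^3$. □

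## Concluding remarks

Under (UI), consistency of the TLS estimator amounts to two requirements. The first, $\lambda_m\to\infty$, is the usual one for ordinary least squares. The second is a law of large numbers for the matrices $Y_i$ with multipliers $\kappa_m$. No other feature of the design matters. For error laws not covered by Theorem 4.3, the classical criteria for laws of large numbers [13, 14] can be applied to the entries of $D_m$.

Necessity has been proved only under (UI) and for the estimator defined by the Frobenius norm. Estimators based on other unitarily invariant norms [17] and the elementwise weighted estimator [10] are not covered.
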